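# WIDTH LANDSCAPES OVER TOKEN BOUNDARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a task and a depth, and record the smallest causal Transformer that computes the task under each placement of token boundaries. We ask which functions of the boundaries arise in this way. We answer the question for the matched tokenizers τ_S of Anonymous (2026), up to polylogarithmic factors and above explicit floors. At depth one, the only law is a splicing inequality: a tokenizer assembled from pieces of others costs at most the sum of their costs, plus one unit for each boundary taken from none of them. At every fixed depth of two or more, only the one-piece case of this law survives. After polynomial padding, every Lipschitz function of the boundaries is the cost profile of some total Boolean task. In particular, depth creates barriers that one layer cannot have. At each such depth, one task needs only $O(\log^2 n)$ bits per position under both endpoint tokenizers, yet every sequence of boundary moves between them passes through a tokenizer that needs $n^{\Omega(1)}$ bits. All lower bounds are unconditional.

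## 1 INTRODUCTION

Write two bit vectors $u$ and $v$ into a string twice, first as blocks $u_iv_i0$ and then as blocks $0v_iu_i$. The task is to decide whether $u$ and $v$ intersect. If every block is tokenized as $[ab][c]$, an intersection appears as a token `11` in the first half. If every block is tokenized as $[a][bc]$, it appears in the second half. Now splice these two good tokenizers, using $[a][bc]$ on the first half and $[ab][c]$ on the second. Every $u_i$ is separated from its $v_i$, and a one-layer model faces set disjointness.

The example relies on a promise that the two halves agree. We show that at depth one some promise is necessary: for a task defined on all strings, a splice of two good tokenizers is always good. A second layer, however, can check the promise while it uses the result. This removes every constraint except Lipschitz continuity.

Anonymous (2026) introduced the tokenizers τ_S, which use $[ab][c]$ on the blocks in $S$ and $[a][bc]$ elsewhere. That paper proves one-layer lower bounds proportional to $n-|S|$ and $|S|$ for two intersection tasks, and shows that a second layer removes both. These examples suggest that cost varies linearly with the boundaries and that depth flattens it. We reverse the question. Given a function $h$ on a family of tokenizers, is there a task whose cost under τ_S is about $h(S)$?

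The answer concerns one inequality:

$$h(S)\le \sum_{j=1}^r h(S_j)+\Big|\bigcap_{j=1}^r (S\triangle S_j)\Big|. \tag{1}$$

The last term counts the blocks on which $S$ agrees with none of the $S_j$. Call $h$ *splicing* if (1) holds for every $r\ge1$ and all $S,S_1,\dots,S_r$ in its domain. Call it *Lipschitz* if (1) holds for $r=1$.

### 1.1 Contributions

1. **Depth one gives the splicing functions.** Every task satisfies (1) up to a constant. Conversely, every splicing function above a dimension floor is realized within logarithmic factors, without padding (Theorem 1).
2. **Every greater depth gives the Lipschitz functions.** The case $r=1$ remains necessary. It is also sufficient, after polynomial padding and above a floor that grows only logarithmically with the number of tokenizers (Theorem 2).
3. **A barrier between the endpoints.** At every fixed depth $L\ge2$, an explicit task is easy under τ_AB and τ_BC and polynomially hard somewhere on every path between them (Theorem 3). Theorem 1 rules this out at depth one.

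## 2 Related work

The closest work is Anonymous (2026), which supplies the tokenizer family and transfers the one-layer communication bound of Bhattamishra et al. (2024) through it. Its lower bounds concern depth one, and its conservation law concerns certificates rather than minimum widths. Bechler-Speicher et al. (2026) separate graph tokenizations on specific tasks. Whittington et al. (2025) and Kastreva et al. (2026) show that optimizing a tokenizer for compression is computationally hard. We know of no earlier characterization of the cost profiles that tasks induce on a family of tokenizers.

Chen et al. (2024) proved the first unconditional lower bounds for multi-layer decoders. Appendix A.4.4 adapts their indistinguishable decomposition, including their query-guided composition task and their observation that a layer's queries cannot yet depend on the next table. We address the tables as a tree, as in the pointer-jumping bound of Viola & Wigderson (2009). We do not claim this induction as a new technique. Our contribution is the first link of the chain, which is hard to a prescribed degree for each of many tokenizers at once.

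Several other ingredients are established. Checkable certificates turn promise problems into total ones in the cheat-sheet framework (Aaronson et al., 2016), and Arunachalam et al. (2026) combine a check on repeated inputs with the task of Chen et al. Letting the input select a rearrangement of its variables is standard in best-partition communication complexity (Lam & Ruzzo, 1992; Knop, 2018). Our depth-one converse uses set-cover duality (Chvátal, 1979) in the way it is used to approximate subadditive valuations (Bhawalkar & Roughgarden, 2011). It recovers sparse sets from power sums, as in BCH decoding.

## 3 FORMAL SETUP

### 3.1 TASKS AND TOKENIZERS

A *task* is a total function $F:\{0,1\}^{3n}\to\{0,1\}$ of $n$ blocks $a_ib_ic_i$. For $S\subseteq[n]$, the tokenizer τ_S emits $[a_ib_i][c_i]$ when $i\in S$ and $[a_i][b_ic_i]$ otherwise. It then appends a constant final token. Block $i$ always occupies positions $2i-1$ and $2i$, and the length is $N=2n+1$. The endpoints are $\tau_{AB}=\tau_{[n]}$ and $\tau_{BC}=\tau_\varnothing$. Logarithms are in base two.

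### 3.2 TRANSFORMER MODEL

A model has depth $L$, width $m$, and precision $p\ge4\log N$. Let $\mathbb G$ be the set of multiples of $2^{-p}$ in $[-2^p,2^p]$. Each position holds a state in $\mathbb G^m$, initially a function of its index and token.

Each layer has heads whose dimensions sum to at most $m$. In a head, position $i$ computes vectors $\mathbf q_i,\mathbf k_i,\mathbf v_i$ over $\mathbb G$ from its index and state. It receives

$$\frac{\sum_{j\le i}e_{ij}\mathbf v_j}{\sum_{j\le i}e_{ij}},\qquad e_{ij}=\exp\langle \mathbf q_i,\mathbf k_j\rangle\ \text{ rounded down to }\mathbb G,$$

or zero if the denominator vanishes. The sums and the quotient are exact. The new state is a function of the index, the old state, and the head outputs. The answer is a function of the last state of position $N$.

All position-wise maps are arbitrary, like the feed-forward maps of Chen et al. (2024). Requiring linear query, key, and value projections changes $m$ by a constant factor, because a state can store these vectors.

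### 3.3 WIDTH LANDSCAPES

The *bit width* of a model is $mp$. It plays the role of the quantity $m(p+\log N)H$ in Anonymous (2026), where each of $H$ heads has dimension $m$. Let $W_L(F,S)$ be the least bit width of a depth-$L$ model that computes $F(x)$ from $\tau_S(x)$ for every $x$. The *landscape* of $F$ at depth $L$ is the map $S\mapsto W_L(F,S)$.

## 4 LANDSCAPES AT DEPTH ONE

For a nonempty family $\mathcal S\subseteq2^{[n]}$, let $\rho(\mathcal S)$ be one plus the affine dimension of its indicator vectors. Thus $\rho(\mathcal S)\le|\mathcal S|$. The $2^k$ tokenizers that are constant on each of $k$ fixed segments have $\rho=k+1$.

**Theorem 1** (Splicing characterizes depth one)**.** *There is an absolute constant $C$ with the following properties.*

1. *For every task $F$, every $r\ge1$, and all $S,S_1,\dots,S_r$,*
$$W_1(F,S)\le C\Big(\sum_jW_1(F,S_j)+\Big|\bigcap_j(S\triangle S_j)\Big|\Big).$$
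*Consequently, $h\le W_1(F,\cdot)\le Ch$ for some splicing function $h$ on $2^{[n]}$.*
2. *Let $n\ge2$, and let $h$ be splicing on $\mathcal S\subseteq2^{[n]}$ with $\rho(\mathcal S)\le h\le n$. Then some task $F$ on $n$ blocks satisfies*
$$\frac{h(S)}{C\log n}\le W_1(F,S)\le C\,h(S)\log n\qquad\text{for all }S\in\mathcal S.$$

For the first part, the new model collects each old model's attention sums over the blocks where the two tokenizers agree. A hybrid argument shows that these sums determine $F$. The hybrid strings must lie in the domain, which is where totality enters.

For the converse, call `110` and `011` *words*. Say that τ_S *cuts* a word when its two ones fall in different tokens. The task accepts exactly when every block is a word or `000`, and each $S\in\mathcal S$ cuts at most $2h(S)$ words. Appendix A.2 gives both proofs.

If $S$ lies on a shortest path from $S_1$ to $S_2$, the intersection in (1) is empty. At depth one, moving directly toward an optimal tokenizer therefore never raises the cost above a constant multiple of its starting value.

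## 5 LANDSCAPES AT EVERY GREATER DEPTH

The tasks constructed in this section have $\ell$ consecutive *active* blocks, which we index by $[\ell]$. For $S\subseteq[\ell]$, a bound on $W_L(F,S)$ is asserted for every placement of the boundaries in the other blocks.

**Theorem 2** (Lipschitz continuity characterizes greater depth)**.** *For every $L\ge2$ there is a constant $C$ with the following properties.*

1. *Every task satisfies $W_L(F,S)\le C\,(W_L(F,S')+|S\triangle S'|)$ for all $S,S'\subseteq[n]$. Consequently, $h\le W_L(F,\cdot)\le Ch$ for some Lipschitz function $h$ on $2^{[n]}$.*
2. *Let $\ell\ge C$, and let $h$ be Lipschitz on a nonempty $\mathcal S\subseteq2^{[\ell]}$ with $C\log\ell\cdot\log(\ell|\mathcal S|)\le h\le\ell$. Then some task $F$ on $n\le\ell^{4L^2}$ blocks satisfies*
$$\frac{h(S)}{C\log^2\ell}\le W_L(F,S)\le C\,h(S)\qquad\text{for all }S\in\mathcal S.$$

For example, fix $k$ and take the $2^k$ tokenizers that are constant on each of $k$ equal segments. Any function with values between the floor and $\ell/k$ is Lipschitz on this family. At depth two or more, any chosen subset of these tokenizers can therefore have polylogarithmic cost while the rest have polynomial cost. At depth one, the tokenizers of polylogarithmic cost form a subcube or the empty set.

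The floor prevents Theorem 2 from controlling all $2^\ell$ tokenizers at once. The next result controls the entire middle level of the cube.

**Theorem 3** (A barrier between the endpoints)**.** *Fix $L\ge2$. For all large $\ell$ there is an explicit task $F$ on $n\le\ell^{4L^2}$ blocks such that*

$$W_L(F,\varnothing),\ W_L(F,[\ell])=O(\log^2\ell),$$

*while $W_L(F,S)=\Omega(\ell/\log^2\ell)$ for every $S\subseteq[\ell]$ of size $\lfloor\ell/2\rfloor$. Hence every path of single-boundary moves from τ_BC to τ_AB meets a tokenizer that requires bit width $n^{\Omega(1)}$.*

### 5.1 CONSTRUCTION

Let $K$ be the least power of two with $K\ge\ell^4$, and put $d=4+L\log K$. Fix a partition of $[\ell]$ into at most $9d$ *color classes*. A *lock* $\kappa$ consists of:

- a reference set $R\subseteq[\ell]$ and a length $t\in[\ell]$;
- disjoint sets $I_1,\dots,I_d\subseteq[\ell]$, each a union of color classes;
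- an affine function $f_i:\mathbb F_2^t\to\mathbb F_2$ for each $i\in\bigcup_jI_j$.

A lock encodes vectors $\alpha_1,\beta_1,\dots,\alpha_d,\beta_d\in\mathbb F_2^t$ in the active blocks. For $i\in I_j$, put $u_i=f_i(\alpha_j)$ and $v_i=1+f_i(\beta_j)$. For all other $i$, put $u_i=v_i=0$. Block $i$ is

$$0\,v_i\,u_i\quad\text{if }i\in R,\qquad\qquad u_i\,v_i\,0\quad\text{if }i\notin R. \tag{2}$$

The tokenizer τ_S joins $u_i$ and $v_i$ exactly when $i\in S\triangle R$. We use two conditions on $S$.

- $S$ *opens* $\kappa$ if, for every $j$ and all distinct $\alpha,\beta\in\mathbb F_2^t$, some $i\in I_j\cap(S\triangle R)$ has $f_i(\alpha)=1$ and $f_i(\beta)=0$. In this case, the token `11` occurs in $I_j$ exactly when $\alpha_j\ne\beta_j$.
- $S$ leaves $\kappa$ *$g$-closed* if, for every $j$, all $f_i$ with $i\in I_j\cap(S\triangle R)$ are constant on a common subspace $V_j\subseteq\mathbb F_2^t$ of dimension at least $g$.

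**Proposition 1** (From locks to a total task)**.** *Fix $L\ge2$ and let $\ell$ be large. For every nonempty set $\mathcal K$ of at most $2^\ell$ locks over one coloring, there is a task $F$ on $n\le\ell^{4L^2}$ blocks such that:*

1. *if $S$ opens every lock in $\mathcal K$ of length greater than $t_0$, then $W_L(F,S)=O(dt_0+\log|\mathcal K|+\log^2\ell)$;*
2. *if $S$ leaves some lock in $\mathcal K$ $g$-closed, then $W_L(F,S)=\Omega(g/\log\ell)$.*

The input names a lock. The $d$ bits $[\alpha_j\ne\beta_j]$ form a pointer, which starts a chain of $L-1$ table lookups. Under a tokenizer that opens the lock, the first layer obtains the pointer. The second layer checks the encoding in parallel with the first lookup. Under a tokenizer that leaves the lock closed, a narrow model does not know the pointer after one layer, and it cannot make up the delay. Appendix A.4 gives the task and the proof.

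### 5.2 Choosing the locks

For Theorem 2, each $R\in\mathcal S$ receives a random lock with reference $R$ and length proportional to $h(R)/d$. The tokenizer τ_R leaves its own lock closed. Members of $\mathcal S$ far from $R$ open it. Members near $R$ can afford to read the encoded vectors outright, because $h$ is Lipschitz (Appendix A.5).

For Theorem 3, each lock holds two copies of its contents, as in the opening example, so both endpoints open it. The input chooses where the copies lie and how they are aligned. Every balanced tokenizer leaves some such choice closed (Appendix A.6).

## 6 Scope and Limitations

Both converses leave a squared logarithm between their bounds, and both require a floor on $h$. They do not describe landscapes below those floors. Theorems 2 and 3 use polynomial padding, whose exponent we have not optimized. Their lower bounds are nearly linear in $\ell$ but only a small power of $n$, and they use the causal mask.

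Our arithmetic rounds each exponential before normalization, so attention sums over disjoint sets of positions add exactly. Anonymous (2026) follows an implementation that subtracts the row maximum before rounding. That step couples the partial sums, and we do not claim our characterization for it. The tasks are synthetic, the models are non-uniform, and computation is exact. Nothing here concerns training.

## 7 Conclusion

At depth one, the quality of a tokenizer τ_S is inherited from its pieces, and the splicing inequality is the only constraint in the range we study. From depth two onward, the cost of one tokenizer constrains another only through the number of boundaries on which they differ. Two good tokenizers can then be separated by a barrier of bad ones. It remains open whether such a barrier can have height nearly linear in the full input length, and whether one exists without the causal mask.

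## A Complete proofs and constructions

### A.1 Model interface

Fix a layer, a position $i$, and its queries. The *summary* of a set $P\subseteq[i]$ lists $\sum_{j\in P}e_{ij}$ and $\sum_{j\in P}e_{ij}\mathbf v_j$ for every head. It depends only on those queries and on the incoming states in $P$. The summaries of the parts of any partition of $[i]$ determine the head outputs at $i$.

A summary has at most $2m$ entries. Each is a multiple of $2^{-2p}$ of magnitude at most $N2^{2p}\le2^{3p}$, and so takes at most $6p$ bits. Hence a summary, and also a state, takes at most

$$B=12mp$$

bits. The constructions use three kinds of head.

**Sums.** With zero queries, position $i$ receives the mean of the first $i$ values, and so knows their sum. By assigning distinct powers of two to raw bits, it can read $k$ fixed raw bits in its prefix with $O(k/p+1)$ coordinates.

**Lookups.** Suppose position $i$ has computed an index $a\le i$. The query $(-pa^2,2pa,-p)$ and keys $(1,j,j^2)$ give logits $-p(j-a)^2$. The entries lie in $\mathbb G$ because $pN^2\le2^p$. Since $e^{-p}<2^{-p}$, only position $a$ has nonzero weight. A head of constant dimension thus retrieves the token at $a$, provided states retain their tokens.

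**Summary extraction.** Let $P$ be a fixed set of positions with $1\notin P$. Use the query $(\mathbf q_i,1)$. Give each $j\in P$ the key $(\mathbf k_j,0)$ and value $(\mathbf v_j,0)$. Give position 1 the zero key and value $(\mathbf 0,1)$. Give all other positions the key $(\mathbf 0,-2^p)$, so that their weight is zero. The output is

$$\frac{\big(\sum_{j\in P\cap[i]}e_{ij}\mathbf v_j,\ 1\big)}{1+\sum_{j\in P\cap[i]}e_{ij}},$$

which determines both sums.

### A.2 Proof of Theorem 1

#### A.2.1 The splicing inequality

Let $U=\bigcap_j(S\triangle S_j)$. Partition the remaining blocks into sets $D_1,\dots,D_r$ such that $S$ agrees with $S_j$ on $D_j$. Let $T_j$ be an optimal one-layer model for $S_j$, with width $m_j$ and precision $p_j$. Its queries at the final position are constant. Let $\sigma_j(x)$ be its summary, for those queries, of the positions of the blocks in $D_j$. This depends only on $x_{D_j}$.

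Suppose $x$ and $x'$ agree on $U$, and $\sigma_j(x)=\sigma_j(x')$ for all $j$. Change $x$ into $x'$ one set $D_j$ at a time. Step $j$ preserves $\sigma_j$ and all tokens outside $D_j$, so it preserves the output of $T_j$. Since $T_j$ is correct on every string, it preserves $F$. Hence $x_U,\sigma_1(x),\dots,\sigma_r(x)$ determine $F(x)$.

Each entry of $2^{2p_j}\sigma_j$ is a sum of integers of magnitude at most $2^{4p_j}$. Each integer is determined by one position and its τ_S token. At precision $p=\lceil4\log N\rceil\le p_j$, split it into $O(p_j/p)$ signed digits in base $2^p$ and sum the digits separately. This computes $\sigma_j$ with $O(m_jp_j/p)$ coordinates. Reading $x_U$ takes $O(|U|/p+1)$ more, which proves the inequality.

Now define $h(S)$ as the minimum of $\sum_jW_1(F,S_j)+|\bigcap_j(S\triangle S_j)|$ over all nonempty lists $S_1,\dots,S_r$. Then $h\le W_1(F,\cdot)\le Ch$. To check (1), concatenate optimal lists for $S_1,\dots,S_r$. A block where $S$ differs from every member of the combined list either lies in $\bigcap_j(S\triangle S_j)$ or is already counted in some $h(S_j)$. □

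#### A.2.2 Upper bound for the converse

Let $F$ be the word task of Section 4, and fix $S\in\mathcal S$. The vector $\mathbf 1_{S\triangle S'}$ is obtained from $\mathbf 1_{S'}-\mathbf 1_S$ by negating the coordinates in $S$. Therefore

$$\dim\operatorname{span}\{\mathbf 1_{S\triangle S'}:S'\in\mathcal S\}=\rho(\mathcal S)-1. \tag{3}$$

Call a token *odd* if it contains exactly one 1. Let $Z\subseteq[3n]$ be the set of raw coordinates of those ones. An accepted string has two odd tokens per cut word and no others, so $|Z|\le4h(S)$.

Choose a prime $q\in(3n,6n]$. One sum head computes $|Z|$ and the power sums $\sum_{z\in Z}z^k\bmod q$ for $1\le k\le4h(S)$. If $|Z|>4h(S)$, the model rejects. Otherwise Newton's identities recover $Z$, since $|Z|<q$.

A block with two odd tokens is now known completely. A block with exactly one has odd weight and causes rejection. A block with none is either `000` or an uncut word, whose doubleton is `11`. An uncut word in block $i$ is cut by $S'$ exactly when $i\in S\triangle S'$.

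It remains to count the tokens `11` in $S\triangle S'$ for each $S'\in\mathcal S$. By (3), $\rho(\mathcal S)-1$ of these counts determine all of them. The model uses $O(h(S)+\rho(\mathcal S))=O(h(S))$ coordinates of $O(\log n)$ bits. □

#### A.2.3 Lower bound for the converse

Fix $R\in\mathcal S$, and write $A_S=[n]\setminus(S\triangle R)$. Consider covering $[n]$ by the sets $A_S$, at cost $h(S)$ each, and by singletons, at cost 1 each. By (1) and the bound $h(R)\le n$, every cover costs at least $h(R)$.

The optimum of a weighted set-cover problem on $n$ points is at most $1+\ln n$ times the optimum of its linear relaxation (Chvátal, 1979). By duality, the polytope

$$\Big\{y\in[0,1]^n:\ \sum_{i\in A_S}y_i\le h(S)\ \text{ for all }S\in\mathcal S\Big\}$$

has a vertex $y$ with $\sum_iy_i\ge h(R)/(1+\ln n)$. By (3), the vectors $\mathbf 1_{A_S}$ have rank at most $\rho(\mathcal S)$. So $y$ has at most $\rho(\mathcal S)$ fractional coordinates, and its support $J$ satisfies

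$$|J|\ge\frac{h(R)}{1+\ln n},\qquad |J\cap A_S|\le h(S)+\rho(\mathcal S)\le2h(S).$$

Given $u,v\in\{0,1\}^J$, fill the blocks of $J$ as in (2) and all other blocks with `000`. If $u=v$, each $S$ cuts words only in $J\cap A_S$, so $F=1$. If $u\ne v$, some block has weight one, so $F=0$.

Under τ_R, each $u_i$ is a token by itself. If distinct $u,u'$ gave these tokens the same summary at the final position, the inputs $(u,u)$ and $(u',u)$ would receive the same answer. Hence $12W_1(F,R)\ge|J|$. □

### A.3 Proof of Theorem 2, part 1

Let $T$ be a model for $S'$ with width $m$ and precision $p$. We simulate it under τ_S at the same depth and precision. After each layer, position $2i$ holds the states of $T$ at both $2i-1$ and $2i$. Position $N$ holds the state of $T$ at $N$.

Put $D=(S\triangle S')\cup\{1\}$. Positions in blocks outside $D$ have the same tokens under both tokenizers, so they can compute their first-layer keys and values in $T$. In the first layer, position $2i$ does three things in parallel:

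- It reads all blocks of $D$ in its prefix.
- It looks up the token at position $2i-1$.
- It extracts the summary of the positions in its prefix whose blocks lie outside $D$, once for each possible first-layer query of $T$ at $2i-1$ or $2i$.

There are six data tokens, so the last step uses at most twelve copies of each head. Position $2i$ now knows block $i$ and selects the correct queries. It computes and adds the terms from the blocks in $D$. For the query at $2i-1$, it excludes the term of position $2i$, which it can also compute. This gives both states.

In later layers, each even position holds two states of $T$. Four extraction heads per head of $T$, with $P$ the set of even positions, cover the two queries and the two key-value pairs. The same term is excluded as before. In every layer, position $N$ proceeds in the same way and adds its own term locally.

The width is $O(m+|D|/p)$, which proves the inequality. For the consequence, take $h(S)=\min_{S'}(W_L(F,S')+|S\triangle S'|)$. □

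### A.4 Proof of Proposition 1

Implied constants in the rest of the appendix depend only on $L$. Put $M=K^L$, so that $2^d=16M$ and $d=O(\log\ell)$.

#### A.4.1 The task

From left to right, the input consists of regions

$$Z_{L-1},\ \dots,\ Z_1,\ Z_0,\ Y.$$

Outside the active blocks, each data bit is stored in the $a$-coordinate of its own block, and the remaining bits are ignored.

Region $Y$ stores a *guide* $w\in[K]^{L-1}$ and includes the final token. It has $N_Y=O(\log\ell)$ positions. For $s\ge1$, region $Z_s$ stores a table

$$z_s:(\{0,1\}^d\times[K])^s\to\{0,1\}^d$$

in $N_s=2d(16MK)^s$ positions. Region $Z_0$ stores the *core* $z_0$, which consists of the following fields in order.

1. A name of $\lceil\log|\mathcal K|\rceil$ bits, mapped to a lock $\kappa\in\mathcal K$ by a fixed surjection.
2. Two $d\times\ell$ bit arrays. If $\kappa$ has length $t$, the first $t$ entries of their $j$th rows are $\alpha_j$ and $\beta_j$.
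3. For each $i\in[\ell]$, the $d\ell+1$ running sums that evaluate $u_i$ as an affine function of the first array, starting from the constant term. The same is stored for $v_i$ and the second array. The coefficients are determined by $\kappa$.
4. The $\ell$ active blocks.
5. One *checker* block, whose contents are ignored, for each test below.

There is one test for each running-sum bit. It checks that the bit equals the constant term, or follows from its predecessor. There is also one test for each active block. It checks that the block has the form (2), with $u_i$ and $v_i$ taken from the last running sums. Every test depends on $\kappa$ and on at most five raw bits at fixed coordinates. The core is *valid* if all tests pass. It occupies $N_0=O(\ell^2\log\ell)$ positions.

Define pointers

$$\pi_0=([\alpha_j\ne\beta_j])_{j\le d},\qquad \pi_s=z_s(\pi_0,w_1,\dots,\pi_{s-1},w_s).$$

Set $F=1$ exactly when the core is valid and the first bit of $\pi_{L-1}$ is 1. The number of blocks is $O(dK^{L^2-1})$, which is at most $\ell^{4L^2}$ for large $\ell$.

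#### A.4.2 Upper bound

Take $p=\lceil4\log N\rceil=O(\log\ell)$, and let every state retain its token. In layer 1, each checker reads the name of $\kappa$, looks up its at most five bits, and records whether its test fails. In layer 2, the final position sums these records and learns whether the core is valid.

Also in layer 1, the final position reads the name, the guide, and the first $t_0$ columns of both arrays. It counts the tokens `11` in each color class. If the named lock has length at most $t_0$, the columns determine $\pi_0$. Otherwise $S$ opens the lock, and on a valid core the counts determine $\pi_0$. An incorrect pointer on an invalid core is harmless, since that input is rejected.

In layer $s+1$, for $1\le s\le L-1$, the final position retrieves $\pi_s$ with $d$ lookups. The total bit width is $O(dt_0+\log|\mathcal K|+dp)$. □

#### A.4.3 Lower bound: the first layer

Let $S$ leave $\kappa$ $g$-closed, with subspaces $V_1,\dots,V_d$. Suppose a correct model has $4N_YB<g$. We derive a contradiction, which gives $mp\ge g/(48N_Y)$. Since $g\le\ell\le K$, the assumption implies

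$$B\le\ell,\qquad 2N_YK^{L-1}B\le M. \tag{4}$$

Set all ignored bits to zero and fix a name of $\kappa$. Consider the valid cores with $\alpha_j,\beta_j\in V_j$ and with zeros in the unused array columns. Each token of such a core depends on at most one of these $2d$ vectors:

- Array entries and running sums occupy separate blocks, and each involves at most one vector.
- An active block outside $S\triangle R$ puts $u_i$ and $v_i$ in different tokens.
- An active block in $S\triangle R$ is constant.

Let $P_j$ be the set of positions that depend on $\alpha_j$. A position in $Y$ has at most four possible tokens, and hence at most four possible tuples of first-layer queries. The summaries of $P_j$ for all of these, over all of $Y$, take at most $4N_YB<g$ bits. So two distinct vectors $\alpha_j^0,\alpha_j^1\in V_j$ give the same summaries.

Fix $\beta_j=\alpha_j^0$. For each $y\in\{0,1\}^d$, the choice $\alpha_j=\alpha_j^{y_j}$ gives a valid core with $\pi_0=y$. For any tables and guide, the states of $Y$ after layer 1 are the same for all these cores. Let $E_0$ consist of any $M$ of them.

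#### A.4.4 Lower bound: the remaining layers

Let $\mathcal Z_s$ be the set of all possible tables $z_s$. For $s=0,\dots,L-2$, we construct a list $E_s$ of $M$ values of $z_s$ and a set

$$X_s\subseteq\mathcal Z_{s+1}\times\dots\times\mathcal Z_{L-1}$$

of density at least $2^{-\Delta_s}$. Consider inputs with $(z_0,\dots,z_s)\in E_0\times\dots\times E_s$, remaining tables in $X_s$, and any guide. We maintain three properties.

(i) All states in $Z_0,\dots,Z_s$, and the states in $Y$ through layer $s+2$, are determined by $(z_0,\dots,z_s,w)$.

(ii) The set $\Lambda_{s+1}$ of addresses at which these inputs evaluate $z_{s+1}$ has size at least $2^{-s}(MK)^{s+1}$.

(iii) $\Delta_s=O(M^{s+1}K^s\ell^3\log\ell)$.

Because $K\ge\ell^4$, properties (ii) and (iii) give, for large $\ell$,

$$\Delta_s+1\le|\Lambda_{s+1}|. \tag{5}$$

Below, to *fix* a $b$-bit function on a set means to pass to its largest level set. This multiplies the density by at least $2^{-b}$.

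**Base case.** Fix two functions of the tables. The first lists the states of $Z_0$ in all layers for every core in $E_0$. By causality it does not involve $w$, and it takes $MN_0LB=O(M\ell^3\log\ell)$ bits.

The second lists, for every guide, the summaries of the table positions for the queries of $Y$ in layers 1 and 2. By Section A.4.3, these queries are the same for all cores in $E_0$. By (4), the list takes at most $M$ bits.

This proves (i) and (iii). The $M$ values of $\pi_0$ and the $K$ values of $w_1$ give (ii).

**Choosing the next list.** Let $1\le s\le L-2$, and write $\Lambda=\Lambda_s$ and $\Delta=\Delta_{s-1}$. Call a list $(z^1,\dots,z^M)\in\mathcal Z_s^M$ *good* if at least $M|\Lambda|/2$ of the pairs $(a,z^k(a))$, for $a\in\Lambda$ and $k\le M$, are distinct.

Reveal these pairs one at a time for a uniformly random list. Each repeats an earlier pair with conditional probability at most $M/2^d=1/16$. By (5), the list fails to be good with probability at most

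$$2^{M|\Lambda|}\,16^{-M|\Lambda|/2}=2^{-M|\Lambda|}\le2^{-M\Delta-1}.$$

Let $\xi$ be an independent uniform choice of $(z_{s+1},\dots,z_{L-1})$. By convexity, all $M$ pairs $(z^k,\xi)$ lie in $X_{s-1}$ with probability at least $2^{-M\Delta}$. Hence there are a good list $E_s$ and a set $X'$ of density at least $2^{-M\Delta-1}$ with $E_s\times X'\subseteq X_{s-1}$. Each distinct pair $(a,z^k(a))$ extends to $K$ addresses through the choice of $w_{s+1}$. This gives (ii).

**Advancing one layer.** On $E_s\times X'$, the induction hypothesis applies. So the states in $Z_0,\dots,Z_{s-1}$, and those in $Y$ through layer $s+1$, are determined by $(z_0,\dots,z_{s-1},w)$. In particular, $Y$ issues at most $N_YK^{L-1}M^s$ tuples of queries in layer $s+2$, and they depend on neither $z_s$ nor $\xi$.

Fix two functions of $\xi\in X'$. The first lists the states of $Z_s$ in all layers for every member of $E_s$. It takes

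$$MN_sLB=O(M^{s+1}K^s\ell\log\ell)$$

bits. The second lists the summaries of $Z_{s+1}\cup\dots\cup Z_{L-1}$ for the queries just counted. By (4), it takes at most $M^{s+1}$ bits. Causality makes both lists functions of $\xi$ alone.

Let $X_s$ be the resulting set. Adding these two costs to $M\Delta+1$ gives (iii). The states of $Y$ after layer $s+2$ are determined by the fixed summaries and by the states of $Y,Z_0,\dots,Z_s$ after layer $s+1$. This gives (i).

**Contradiction.** At $s=L-2$, property (i) says that the answer does not depend on the choice of $z_{L-1}\in X_{L-2}$. All cores in $E_0$ are valid. By correctness, the first bit of $z_{L-1}(a)$ is therefore constant on $X_{L-2}$ for every $a\in\Lambda_{L-1}$. So $X_{L-2}$ has density at most $2^{-|\Lambda_{L-1}|}$, contrary to (5). □

### A.5 Proof of Theorem 2, part 2

Color the elements of $[\ell]$ independently and uniformly with $d$ colors, and let $I_j$ be the class of color $j$. For each $R\in\mathcal S$, define a lock $\kappa_R$ with reference $R$, length

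$$t_R=\lfloor h(R)/(32d)\rfloor,$$

and independent uniformly random affine functions $f_i$. For large $C$, the floor on $h$ gives $t_R\ge h(R)/(64d)\ge1$.

Suppose $S\in\mathcal S$ has $|S\triangle R|\ge h(R)/2$. Fix $j$ and distinct $\alpha,\beta\in\mathbb F_2^{t_R}$. Each $i\in S\triangle R$ has color $j$ and satisfies $(f_i(\alpha),f_i(\beta))=(1,0)$ with probability $1/(4d)$, independently over $i$. So $S$ fails to open $\kappa_R$ with probability at most

$$d\,4^{t_R}e^{-h(R)/(8d)}\le d\,e^{-h(R)/(16d)}.$$

For large $C$, the floor makes this less than $|\mathcal S|^{-2}$. Fix an outcome in which no such pair $(S,R)$ fails, and apply Proposition 1 to $\mathcal K=\{\kappa_R:R\in\mathcal S\}$.

If $S\in\mathcal S$ does not open $\kappa_R$, then

$$h(R)\le h(S)+|S\triangle R|<h(S)+h(R)/2.$$

Thus $t_R<h(S)/(16d)$. Part 1 of the proposition, with $t_0=\lfloor h(S)/(16d)\rfloor$, gives

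$$W_L(F,S)=O(h(S)+\log|\mathcal S|+\log^2\ell)=O(h(S)).$$

Since $S\triangle S$ is empty, $S$ leaves $\kappa_S$ $t_S$-closed. Part 2 gives $W_L(F,S)=\Omega(h(S)/\log^2\ell)$. □

### A.6 Proof of Theorem 3

Let $t=\lfloor\ell/(8d)\rfloor$. Take $8d$ disjoint color classes of size $t$, each identified with $\mathbb Z_t$. The leftover elements form one further class, which no lock uses.

A lock of length $t$ is specified by an ordered choice of $4d$ distinct classes, with a shift in $\mathbb Z_t$ for each. Each $I_j$ is the union of four of these classes, say $G_1,\dots,G_4$ with shifts $\delta_1,\dots,\delta_4$. For $k\in\mathbb Z_t$, element $k+\delta_e$ of $G_e$ receives the function

$$\alpha\mapsto\alpha(k)\quad(e=1,3),\qquad\qquad\alpha\mapsto1+\alpha(k)\quad(e=2,4).$$

The reference $R$ is the union, over $j$, of the classes $G_1$ and $G_2$. Let $\mathcal K$ contain all such locks. Then $|\mathcal K|\le\ell^{4d}$, so $\log|\mathcal K|=O(\log^2\ell)$. Let $F$ be the task of Proposition 1.

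**The endpoints.** If $\alpha(k)\ne\beta(k)$, one of the two displayed functions equals 1 at $\alpha$ and 0 at $\beta$. Both functions occur in $G_1\cup G_2\subseteq\varnothing\triangle R$. Both also occur in $G_3\cup G_4\subseteq[\ell]\triangle R$. Hence both endpoints open every lock, and part 1 with $t_0=0$ gives bit width $O(\log^2\ell)$.

**The middle level.** Let $|S|=\lfloor\ell/2\rfloor$. For large $\ell$, the mean density of $S$ in the $8d$ classes lies strictly between $7/16$ and $9/16$. Each of the $2d$ densest classes has density at least $1/4$, since otherwise the mean would be below $(2d+6d/4)/(8d)=7/16$. Symmetrically, each of the $2d$ sparsest has density at most $3/4$.

For each $j$, use two of the densest classes as $G_1,G_2$ and two of the sparsest as $G_3,G_4$. Call $k\in\mathbb Z_t$ *untouched* if none of its four elements lies in $S\triangle R$. This means that the first two lie in $S$ and the last two do not. Under independent uniform shifts, each $k$ is untouched with probability at least $4^{-4}$. So some choice of shifts leaves at least $t/256$ indices untouched.

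Let $V_j$ be spanned by the coordinate vectors of those indices. Every $f_i$ with $i\in I_j\cap(S\triangle R)$ reads a different coordinate from these, and is therefore constant on $V_j$. Thus $S$ leaves this lock $(t/256)$-closed, and part 2 gives $W_L(F,S)=\Omega(\ell/\log^2\ell)$.

Finally, a single boundary move changes the number of active blocks in $S$ by at most one. Every path from τ_BC to τ_AB therefore meets this level. □
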